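# Kernel Tests for Two-sample Problems with Unbounded Densities, and the Price of an Unknown Null Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given two independent samples, or two independent Poisson processes, in $\mathbb R^d$, we test equality of their distributions. Under the alternative they differ on $k$ disjoint regions of unknown positions and sizes, such as balls or ellipsoids of bounded eccentricity. We determine the optimal sample size for algebraic families of regions with $t$ parameters. At a fixed separation, it is of order $k^{1/2}$ if one density is known or if both are bounded by a constant. It is $k^{1-1/(2t+1)}$, up to logarithms, if they are bounded by a large power of $k$, and exactly of order $k^{1-1/(2t+3)}$ if they are arbitrary. Already in the plane, an unknown null distribution can therefore raise the sample size to a power arbitrarily close to two. The upper bounds are attained by wild bootstrap tests of exact level $\alpha$, with kernels built from the pooled sample.

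**Keywords:** Two-sample problem, goodness-of-fit, kernel methods, wild bootstrap, Poisson process, sample compression, minimax lower bounds.

## 1. Introduction

This paper asks how much harder it is to compare two unknown distributions than to compare one distribution with a known reference. Fromont et al. (2012) showed that a wild bootstrap gives kernel tests of exact level, whatever the common distribution under the null hypothesis. They also proved oracle inequalities for Poisson processes with intensities $s_1,s_2$. These require regularity of $s_1-s_2$ only, but involve $\|s_1+s_2\|_\infty$. Kim et al. (2022) and Schrab et al. (2023) obtained minimax results for permutation tests. In the usual classes of smooth bounded densities, the one-sample and two-sample problems have the same rates (Arias-Castro et al., 2018; Gerber and Polyanskiy, 2024).

Without boundedness, a few gaps are known. At a fixed separation, $k^{1/2}$ observations suffice for the one-sample problem on $k$ points, whereas the two-sample problem needs $k^{2/3}$ (Batu et al., 2013; Chan et al., 2014). For $k$ unknown intervals of the line it needs $k^{4/5}$ (Diakonikolas et al., 2015). This falls back to $k^{2/3}$, up to logarithms, on a domain of polynomial size (Diakonikolas et al., 2017). For $k$ axis-parallel rectangles it needs $k^{6/7}$, up to logarithms, in every fixed dimension $d\ge2$ (Diakonikolas et al., 2024). The last three papers are the closest to ours.

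The first contribution is a kernel test whose power is controlled without any assumption on the densities. It applies to every Vapnik–Chervonenkis (VC) class of fat regions, and needs polynomially fewer than $k$ observations. Estimating the distributions would require at least of order $k$.

The second and main contribution is a matching lower bound for algebraic classes, sharp in both $k$ and the separation. The exponent is determined by the number $t$ of parameters of one region, and tends to one with $t$. The one-sample exponent remains $1/2$. We also show that, for an arbitrary class of local alternatives repeated on a known partition, the sample size is governed in the same way by a single integer.

The third contribution concerns polynomially bounded densities. An aggregated test then saves exactly one parameter, and no test saves more. For discs in the plane, the exponents for bounded, polynomially bounded and arbitrary densities are respectively $1/2$, $6/7$ and $8/9$.

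Section 2 describes the models and the alternatives, and Section 3 the single tests. Section 4 studies their errors and their optimality. Section 5 treats aggregation. Proofs are in the appendices.

## 2. Models and alternatives

Let $s_1,s_2$ be probability densities on $\mathcal Z=[0,1)^d$. We test $(H_0)$ "$s_1=s_2$". Identifying densities with measures, we set
$$M=(s_1+s_2)/2,\qquad \mu=(s_1-s_2)/2,$$
so that $|\mu|\le M$. We fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The constants $c,C>0$ may depend on $\alpha$, $\beta$, $d$ and the class of shapes or local alternatives under study, and may change from line to line.

**The density model.** We observe $n$ independent points from each density. A point has label $+1$ if it comes from $s_1$, and $-1$ otherwise.

**The Poisson process model.** We observe independent Poisson processes with intensities $3ns_1/2$ and $3ns_2/2$, where $n\ge1$. A test for this model can be run on two samples of size $Cn$: draw the two Poisson counts, and accept if one exceeds $Cn$. This preserves the level and, for $C$ large, adds arbitrarily little to the second kind error. We therefore construct our tests for Poisson processes.

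**The alternatives.** A nonempty bounded Borel set $S\subset\mathbb R^d$ of positive diameter is *$\kappa$-fat* if
$$\mathrm{Leb}(S\cap B(x,y))\ge\kappa y^d\qquad\text{for all } x\in S,\ 0<y\le\operatorname{diam}S.$$
Given a class $\mathcal S$ of $\kappa$-fat sets, called shapes, let
$$d_k(s_1,s_2)=\sup\sum_i|\mu(S_i)|,$$
the supremum being over families of at most $k$ pairwise disjoint shapes. Their positions and sizes are unrestricted.

We denote by $n_2(k,\rho,L)$ the smallest sample size, in the density model, at which some level $\alpha$ test has second kind error at most $\beta$ whenever $d_k(s_1,s_2)\ge\rho$ and $\|s_1+s_2\|_\infty\le L$. The value $L=\infty$ means no restriction. We denote by $n_1(k,\rho)$ the analogous quantity when $s_1$ is known, in the worst case over $s_1$ and with no bound on the densities.

The class $\mathcal S$ is *algebraic with $t$ parameters* if it consists of all $\kappa$-fat sets $\{p>0\}$ with $p$ in a space $V$ of polynomials of dimension $t+1\ge2$.

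*Example 1.* The open balls correspond to $V=\mathrm{span}(1,x_1,\dots,x_d,|x|^2)$, so $t=d+1$.

*Example 2.* If $V$ consists of all polynomials of degree at most $m$, with $m$ even, then $t=\binom{d+m}{d}-1$. For $m=2$, the shapes are ellipsoids of bounded eccentricity.

*Example 3.* Our first upper bound also covers any countable class of $\kappa$-fat sets with finite VC dimension $v$. Countability only serves to ensure measurability.

The upper bounds use the following condition.

**(L$_t$)** There are a finite set $\mathcal B$ and a jointly measurable family of sets $A_{z,b}$, $z\in\mathcal Z^t$, $b\in\mathcal B$, such that for every density $\nu$ on $\mathcal Z$, $S\in\mathcal S$ and $\eta\in(0,1]$,
$$\nu^{\otimes t}\Big\{z:\ \min_b\nu(A_{z,b}\triangle S)\le\eta\Big\}\ge c\,\eta^t.$$

The lower bounds use a non-degeneracy condition on an algebraic class.

**(A)** We have $d\ge2$, and $V$ is invariant under translations and dilations. There is $p_0\in V$ such that the sets $\{p>0\}$, for $p\in V$ near $p_0$, belong to $\mathcal S$ and are uniformly bounded. Moreover $p_0$ has a zero $x_0$ with $\nabla p_0(x_0)\neq0$, and every element of $V$ that vanishes on $\{p_0=0\}$ near $x_0$ is a multiple of $p_0$.

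**Lemma 1** *Every algebraic class with $t$ parameters satisfies (L$_t$). Example 3 satisfies (L$_t$) for some $t\le2^{O(v)}$. Examples 1 and 2 satisfy (A) if $d\ge2$ and $\kappa$ is small enough.*

The results are expressed through
$$\Psi_r(k,\rho)=\left(\frac{k^{2r-2}}{\rho^{2r}}\right)^{1/(2r-1)}.$$
Note that $\Psi_r(k,\rho)\le k$ exactly when $\rho\ge k^{-1/(2r)}$.

## 3. Single tests based on kernels built from the pooled sample

Assign each observed point at random to one of three groups: the *cuts*, the *landmarks* and the *test points*. These are independent Poisson processes with intensity $nM$.

Map $\mathcal Z$ into $[0,1)$ by interleaving the binary digits of the coordinates. This map is injective, and every dyadic cube is the preimage of a dyadic interval. The images of the cuts divide $[0,1)$ into half-open intervals, whose preimages we call *blocks*.

In each block $G$ we choose a finite family $\mathcal A_G$ of disjoint subsets of $G$. The choice uses only the cuts, the positions of the landmarks in $G$, and randomness drawn independently for each block. The corresponding *block kernel* is
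$$K(x,y)=\sum_G\sum_{A\in\mathcal A_G}\mathbf 1_A(x)\mathbf 1_A(y).$$
Let $Z_i$ be the test points, $\varepsilon_i^0$ their labels, and $\varepsilon_i$ independent Rademacher variables. Following Fromont et al. (2012), put
$$T_K=\sum_{i\ne j}K(Z_i,Z_j)\varepsilon_i^0\varepsilon_j^0,\qquad T_K^\varepsilon=\sum_{i\ne j}K(Z_i,Z_j)\varepsilon_i\varepsilon_j.$$
Let $q_{K,1-\alpha}$ be the $(1-\alpha)$ quantile of $T_K^\varepsilon$ given $K$ and the $Z_i$. The test is $\Phi_{K,\alpha}=\mathbf 1\{T_K>q_{K,1-\alpha}\}$.

Under (L$_t$), we define the kernel $K_0$ as follows. If $G$ contains fewer than $t$ landmarks, $\mathcal A_G$ is empty. Otherwise, draw uniformly an ordered $t$-tuple $z$ of distinct landmarks of $G$ and an element $b\in\mathcal B$, and take $\mathcal A_G=\{G\cap A_{z,b}\}$. For balls, this amounts to passing a sphere through $d+1$ landmarks and keeping one of its two sides.

Kernels depending on the pooled sample have been used by Biggs et al. (2023) and Hagrass et al. (2024). Partitions of the line by sample points are used by Diakonikolas et al. (2015).

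## 4. Errors of the single tests and optimality

### 4.1. First kind error

Under $(H_0)$, the labels are independent Rademacher variables given all positions (Fromont et al., 2012, Proposition 6). A block kernel does not use the labels of the test points. Hence $T_K$ and $T_K^\varepsilon$ have the same conditional distribution, and we obtain the following.

**Proposition 2** *For every block kernel $K$, the test $\Phi_{K,\alpha}$ is of level $\alpha$.*

### 4.2. Second kind error

For a block kernel $K$, set
$$\Theta_K=\sum_G\sum_{A\in\mathcal A_G}(n\mu(A))^2,\qquad \bar\Theta_K=\mathbb E[\Theta_K\mid\text{cuts}].$$

**Proposition 3** *There is $C_\beta$, depending only on $\beta$, with the following property. If $\bar\Theta_K\ge C_\beta\ln(2/\alpha)\sqrt n$ with probability at least $1-\beta/2$, then $\mathbb P(\Phi_{K,\alpha}=0)\le\beta$.*

Evaluating $\bar\Theta_{K_0}$ gives a condition in which no norm of $s_1+s_2$ appears.

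**Theorem 4** *Assume (L$_t$). Then $\mathbb P(\Phi_{K_0,\alpha}=0)\le\beta$ as soon as, for some $k\ge1$,*
$$\big(n\,d_k(s_1,s_2)\big)^{t+2}\ge C\sqrt n\,(k+n)^{t+1}.\tag{1}$$
*In particular, $n_2(k,\rho,\infty)\le C\,\Psi_{t+2}(k,\rho)$ for $k^{-1/(2t+4)}\le\rho\le1$.*

The test depends on neither $k$ nor $\rho$.

### 4.3. Optimality and comparison with the one-sample problem

**Theorem 5** *Let $\mathcal S$ be algebraic with $t$ parameters and satisfy (A). For $k^{-1/(2t+4)}\le\rho\le1/16$,*
$$c\,\frac{k^{(2t+2)/(2t+3)}}{\rho^{(2t+4)/(2t+3)}}\ \le\ n_2(k,\rho,\infty)\ \le\ C\,\frac{k^{(2t+2)/(2t+3)}}{\rho^{(2t+4)/(2t+3)}}.$$

**Proposition 6** *For the same classes, $k\ge2$, $\rho\le1/16$ and $L\ge C$,*
$$c\frac{\sqrt k}{\rho^2}\le n_1(k,\rho)\le C\frac{\sqrt k}{\rho^{2+d/2}},\qquad c\frac{\sqrt k}{\rho^2}\le n_2(k,\rho,L)\le C\frac{L^{1+d/2}\sqrt k}{\rho^{2+d/2}}.$$

**Comments.**

1. At fixed $\rho$, these results give
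$$n_2(k,\rho,\infty)\asymp n_1(k,\rho)^{\,2-2/(2t+3)}.$$
In Example 2 with $d=2$, the power tends to two with the degree. For balls, the two-sample exponent is $(2d+4)/(2d+5)$. It increases with the dimension, unlike the exponent for rectangles.

2. The integer $t+2$ counts the points needed in one shape: $t$ to locate its boundary and two whose labels are compared. Both bounds balance the number of such groups, about $k(n\rho/k)^{t+2}$, against a fluctuation of order $\sqrt n$.

3. The lower bound places the two densities on opposite sides of a random hypersurface, in such a way that $t+1$ points reveal almost nothing about their labels. Larger groups are hidden among heavy regions where $s_1=s_2$. The latter device comes from the discrete case (Batu et al., 2013; Chan et al., 2014). Random logarithmic scales are also used to hide information by Diakonikolas et al. (2017, 2024).

### 4.4. Arbitrary local alternatives on a known partition

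The functions $\Psi_r$ are not specific to algebraic shapes. Fix $k+1$ disjoint congruent cubes in $\mathcal Z$, of volume at least $c/k$. Let $\mathcal H$ be any nonempty set of pairs $(g_1,g_2)$ of densities on $\mathcal Z$. Let $\mathcal H(k,\rho)$ consist of the pairs $(s_1,s_2)$ with the following property. On each of some of the first $k$ cubes, of total $M$-mass at least $\rho$, the pair is proportional to a rescaled member of $\mathcal H$. Elsewhere, $s_1=s_2$.

A *labelled point* from $(g_1,g_2)$ has a uniform label and a position drawn from the corresponding density. Let $r(\mathcal H)$ be the least $r$ for which a randomized test based on $r$ independent labelled points has conditional size $\alpha$ given the positions, and power at least $\alpha+\delta$ on $\mathcal H$ for some $\delta>0$.

**Theorem 7** *If $r=r(\mathcal H)$ is finite and $k^{-1/(2r)}\le\rho\le1/16$, the optimal sample size for testing $(H_0)$ against $\mathcal H(k,\rho)$ is of order $\Psi_r(k,\rho)$.*

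The positive exponents that arise in this way are thus $2/3,\ 4/5,\ 6/7,\ 8/9,\dots$

## 5. Aggregated tests for polynomially bounded densities

### 5.1. The collection of kernels

Let $\mathcal S$ be algebraic with $t$ parameters. We replace one landmark by a search over dyadic scales. In each block with at least $t-1$ landmarks, draw uniformly an ordered $(t-1)$-tuple $z$ of distinct landmarks. The subspace $V_z\subset V$ of polynomials vanishing at these points almost surely has dimension two. Take an $\mathbb L^2(\mathcal Z)$-orthonormal basis $(e_1,e_2)$ of $V_z$, and let $\vartheta(x)\in[0,2\pi)$ be the argument of $e_1(x)+\mathrm ie_2(x)$.

For $j\ge1$, the block kernel $K_j$ uses the sets $G\cap\{\vartheta\in I\}$, where $I$ ranges over the $2^j$ dyadic arcs of level $j$. Blocks with too few landmarks contribute nothing. With $w_j=2\ln(j+2)$, let
$$\Phi_\alpha=\max_{0\le j\le n}\Phi_{K_j,\,\alpha e^{-w_j}}.$$
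This is the Bonferroni form of the aggregation of Fromont et al. (2012). It is of level $\alpha$, since $\sum_je^{-w_j}\le1$.

### 5.2. Second kind error and optimality

**Theorem 8** *Suppose that $d_k(s_1,s_2)\ge\rho$ and $\|s_1+s_2\|_\infty\le L$. Then $\mathbb P(\Phi_\alpha=0)\le\beta$ if (1) holds with a large enough constant, or if*
$$(n\rho)^{t+1}\ge C\,\ln^{t+3}\!\big(L(k+n)/\rho\big)\,\sqrt n\,(k+n)^t.\tag{2}$$
*Under (A), there is a constant $A\ge1$ such that, for $k^{-1/(2t+2)}\le\rho\le1/16$ and $k^A\le L<\infty$,*
$$c\,\Psi_{t+1}(k,\rho)\le n_2(k,\rho,L)\le C\,(\ln L)^{2t+6}\,\Psi_{t+1}(k,\rho).$$

**Comments.**

1. A single test, which knows none of $k,\rho,L$, is thus optimal up to constants for arbitrary densities, and up to logarithms for $L=k^A$. In the latter case, the two-sample size is still the one-sample size to the power $2-2/(2t+1)$, up to logarithms.

2. We do not determine the rates for smaller separations, nor for $L$ between a constant and $k^A$. The power of the logarithm is not optimized.

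## Appendix A. Proof of Lemma 1

**Algebraic classes.** For $z\in\mathcal Z^j$, let $V_z$ be the subspace of $V$ vanishing at $z_1,\dots,z_j$. A nonzero polynomial vanishes on a null set, so $\dim V_z=t+1-j$ for almost every $z$ when $j\le t$. For a density $\nu$, put
$$D(p,q)=\nu(\{p>0\}\triangle\{q>0\}).$$
This pseudo-distance is continuous on $V\setminus\{0\}$. The next lemma is a continuous form of a counting argument for hyperplane arrangements of Chazelle and Welzl (1989).

**Lemma 9** *Let $p\in V\setminus\{0\}$, $\eta\in(0,1]$ and $0\le j\le t$. With probability at least $(\eta/t)^j$ under $\nu^{\otimes j}$, the space $V_z$ contains some $q\ne0$ with $D(p,q)\le\eta$.*

*Proof.* Let $E_j$ be the set of $z\in\mathcal Z^j$ such that $V_z$ contains a polynomial $q$ of unit norm with $D(p,q)\le j\eta/t$. By compactness, $E_j$ is closed in $\mathcal Z^j$.

Let $j<t$ and $z\in E_j$, with witness $q$. Choose $q'\in V_z$ linearly independent of $q$, and set $q_\varphi=q\cos\varphi+q'\sin\varphi$. If $q(x)\neq0$, the function $\varphi\mapsto q_\varphi(x)$ changes sign exactly once in $(0,\pi)$, at an angle $\varphi(x)$. Thus $D(q,q_\varphi)=\nu\{x:\varphi(x)\le\varphi\}$, which increases continuously from $0$ to $1$.

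Choose $\varphi_0$ at which it equals $\eta/t$. Whenever $\varphi(x)\le\varphi_0$, the polynomial $q_{\varphi(x)}$ shows that $(z,x)\in E_{j+1}$. Fubini's theorem gives $\nu^{\otimes(j+1)}(E_{j+1})\ge(\eta/t)\,\nu^{\otimes j}(E_j)$. ∎

Condition (L$_t$) follows with $A_{z,\pm}=\{\pm q_z>0\}$, where $q_z$ spans $V_z$. The coefficients of $q_z$ can be taken as minors of the evaluation matrix, hence measurable in $z$.

**VC classes.** Moran and Yehudayoff (2016) prove that a class of VC dimension $v$ has a sample compression scheme of size $2^{O(v)}$. This provides $t_0\le2^{O(v)}$, a finite set $\mathcal B$, and sets $A_{z,b}$, $z\in\mathcal Z^{t_0}$, with the following property. For any $S\in\mathcal S$ and $x_1,\dots,x_N$ with $N\ge t_0$, some $A_{z,b}$ agrees with $S$ at all the $x_i$, where $z$ consists of sample points with distinct indices. Their reconstruction is a majority vote of consistent members of the class. It is measurable if we always take the first consistent member in an enumeration.

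Draw the $x_i$ independently from $\nu$. The probability that some such $A_{z,b}$ agrees with $S$ on the sample, while $\nu(A_{z,b}\triangle S)>\eta$, is at most $|\mathcal B|N^{t_0}(1-\eta)^{N-t_0}$. This is at most $1/2$ for $N=\lceil C\eta^{-1}\ln(2/\eta)\rceil$. By a union bound over the tuples, a single random tuple gives an $\eta$-approximation with probability at least $N^{-t_0}/2\ge c\eta^{t_0+1}$. Adding an unused landmark gives (L$_{t_0+1}$).

**Condition (A).** Take $p_0=1-\sum_jx_j^m$, with $m=2$ in Example 1. For $p$ near $p_0$, the zeros of $p$ lie in $\{1/2\le\sum_jx_j^m\le2\}$, and $p$ is positive inside this shell and negative outside it. On the shell, $\langle\nabla p(x),x-y\rangle<0$ for all $y$ in a fixed small ball around the origin. So $\{p>0\}$ is uniformly bounded and star-shaped with respect to that ball, hence uniformly fat.

For $d\ge2$, the complex projective hypersurface defined by $p_0$ is smooth, so $p_0$ is irreducible. A polynomial vanishing on $\{p_0=0\}$ near a regular real zero is therefore divisible by $p_0$. If its degree is at most $m$, it is a multiple of $p_0$. ∎

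## Appendix B. Proofs of Proposition 3 and Theorem 4

Write $\lambda_G=nM(G)$. These are the spacings of a unit rate Poisson process on $[0,n]$. The spacing containing a fixed point is stochastically smaller than a Gamma$(2,1)$ variable. Integrating over that point gives
$$\mathbb E\sum_G\lambda_G^2\le2n,\qquad\mathbb E\sum_G\lambda_G^4\le24n.\tag{3}$$

**Proof of Proposition 3.** Put $B=\sum_G\lambda_G^2$ and $\Lambda=\max_G\lambda_G$. Given the cuts and the families $\mathcal A_G$, the contributions of the disjoint sets $A$ to $T_K$ are independent. The factorial moments of a Poisson process show that $T_K$ has conditional mean $\Theta_K$ and conditional variance
$$\sum_A\Big[4(n\mu(A))^2\,nM(A)+2(nM(A))^2\Big]\le4\Lambda\Theta_K+2B.\tag{4}$$
Given the cuts, $\Theta_K$ is a sum over blocks of independent variables with values in $[0,\lambda_G^2]$. Hence
$$\operatorname{Var}(\Theta_K\mid\text{cuts})\le\Lambda^2\bar\Theta_K.\tag{5}$$

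The exponential inequality for Rademacher chaos (de la Peña and Giné, 1999, Corollary 3.2.6) bounds $q_{K,1-\alpha}$ by an absolute constant times
$$\ln(2/\alpha)\Big(\sum_{i\ne j}K(Z_i,Z_j)^2\Big)^{1/2}.$$
The sum has expectation at most $\mathbb EB\le2n$. By (3) and Markov's inequality, there is $C_1=C_1(\beta)$ such that, with probability at least $1-\beta/4$,
$$B\le C_1n,\qquad\Lambda^2\le C_1\sqrt n,\qquad q_{K,1-\alpha}\le C_1\ln(2/\alpha)\sqrt n.$$

Fix cuts satisfying the first two inequalities and $\bar\Theta_K\ge C_\beta\ln(2/\alpha)\sqrt n$. For $C_\beta$ large, Chebyshev's inequality with (5) and then (4) gives $T_K\ge\Theta_K/2\ge\bar\Theta_K/4$ with conditional probability at least $1-\beta/4$. Taking also $C_\beta>4C_1$ concludes the proof. ∎

Fix disjoint shapes $S_1,\dots,S_k$. A *piece* is a pair $(i,G)$ with $S_i\cap G\neq\emptyset$. We count pieces by a packing argument that is standard for quadtrees.

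**Lemma 10** *For a partition into $N$ blocks of positive volume, there are at most $C(k+N)$ pieces. For the partition defined by the cuts,*
$$\mathbb E\sum_{\text{pieces }(i,G)}(1+\lambda_G)\le C(k+n).$$

*Proof.* Let $\ell_i$ be the least dyadic length that is at least $\min(1,\operatorname{diam}S_i)$. Then $S_i\cap\mathcal Z$ is covered by at most $2^d$ dyadic cubes of side $\ell_i$, and $\operatorname{diam}S_i\ge\ell_i/2$. For a piece $(i,G)$, let $Q$ be one of these cubes that meets $G$.

If $G\not\subset Q$, the interval of $G$ contains an endpoint of the interval of $Q$. There are at most $2^{d+1}k$ such endpoints, counted with multiplicity, and they do not depend on the cuts. The block at each of them satisfies $\mathbb E(1+\lambda_G)\le3$.

If $G\subset Q$, let $\ell\le\ell_i$ be the side of the smallest dyadic cube containing $G$. By fatness at a point of $S_i\cap G$, the shape $S_i$ occupies a volume at least $\kappa(\ell/2)^d$ in the concentric cube of side $2\ell$. The shapes are disjoint, so each block has at most $4^d/\kappa$ pieces of this kind. Finally, $\mathbb E\sum_G(1+\lambda_G)=2n+1$. ∎

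We use two elementary inequalities. For an integer $j\ge0$, and for $a_l\ge0$, $b_l>0$,
$$\mathbb P(\mathrm{Poisson}(\lambda)\ge j)\ge\frac1{e\,j!}\Big(\frac\lambda{1+\lambda}\Big)^j,\qquad\sum_l\frac{a_l^{j+1}}{b_l^j}\ge\frac{(\sum_la_l)^{j+1}}{(\sum_lb_l)^j}.\tag{6}$$
The first follows by treating $\lambda\le1$ and $\lambda>1$ separately. The second is Hölder's inequality.

**Proof of Theorem 4.** Let $\rho=d_k(s_1,s_2)$, and choose at most $k$ disjoint shapes with $\sum_i|\mu(S_i)|\ge\rho/2$. For each piece, put
$$a_{i,G}=n|\mu(S_i\cap G)|\le\lambda_G,$$
so that $\sum a_{i,G}\ge n\rho/2$.

Condition on the cuts. If $G$ has at least $t$ landmarks, the chosen tuple has law $M(\cdot\mid G)^{\otimes t}$. For a piece with $a_{i,G}>0$, apply (L$_t$) with $\eta=a_{i,G}/(3\lambda_G)$. Together with (6), it shows that with probability at least $c\,(a_{i,G}/(1+\lambda_G))^t$, the block $G$ receives a set $A$ satisfying
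$$nM\big(A\triangle(S_i\cap G)\big)\le a_{i,G}/3.\tag{7}$$
In that case $n|\mu(A)|\ge2a_{i,G}/3$.

The events (7) for two pieces $(i,G)$ and $(i',G)$ are incompatible. Together they would give
$$a_{i,G}+a_{i',G}\le nM\big(G\cap(S_i\triangle S_{i'})\big)\le(a_{i,G}+a_{i',G})/3.$$
Their contributions therefore add up, and by (6),
$$\bar\Theta_{K_0}\ge c\sum_{\text{pieces}}\frac{a_{i,G}^{t+2}}{(1+\lambda_G)^{t+1}}\ge c\,\frac{(n\rho)^{t+2}}{\big(\sum_{\text{pieces}}(1+\lambda_G)\big)^{t+1}}.$$
By Lemma 10, the last sum is at most $C(k+n)$ with probability at least $1-\beta/2$. Proposition 3 gives (1).

For the last assertion, take $n=X\Psi_{t+2}(k,\rho)$, so that $n\le Xk$. Condition (1) holds if $X^{t+3/2}\ge C(1+X)^{t+1}$, which is true for a large constant $X$. ∎

## Appendix C. Proof of the lower bounds

For a random pair of densities $(g_1,g_2)$, let $P_j$ be the law of $j$ conditionally independent labelled points, averaged over the pair. Let $\bar P_j$ be the same law with the labels replaced by independent uniform signs. The pair *hides $j$ labels up to $\eta$* if $\mathrm{TV}(P_j,\bar P_j)\le\eta$. It then also hides any smaller number of labels.

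### C.1. Hiding labels near a random hypersurface

**Lemma 11** *Assume (A). For every small $\gamma>0$ and $j\in\{t,t+1\}$, there is a random pair of densities on $\mathcal Z$ that hides $j$ labels up to $C\gamma^c$. In every realization, one density is carried by a shape contained in $\mathcal Z$, and the other by its complement. For $j=t$, both are bounded by $C\gamma^{-2}$.*

*Proof.* **Construction.** After a homothety, we may assume that $\mathcal Z$ contains a neighbourhood of $x_0$ and all sets $\{p>0\}$ with $p$ near $p_0$. Complete $p_0$ by $q=(q_1,\dots,q_t)$ into a basis of $V$. Choose analytic coordinates $x=\Gamma(u,v)$ around $x_0$ such that $p_0(\Gamma(u,v))=v$. They are defined on a neighbourhood of $U\times[-v_0,v_0]$, where $U\subset\mathbb R^{d-1}$ is a closed cube of volume one.

By (A), the functions $q_l(\Gamma(\cdot,0))$ are linearly independent on $U$. The analytic function
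$$\Delta(u_1,\dots,u_t)=\det\big[q_l(\Gamma(u_i,0))\big]_{i,l\le t}$$
is therefore not identically zero. The standard sublevel estimate for a nonzero analytic function on a compact cube, a consequence of Weierstrass preparation, gives
$$\mathrm{Leb}\{|\Delta|\le y\}\le Cy^c.\tag{8}$$

Draw $a$ uniformly in $[-\gamma,\gamma]^t$ and an independent uniform sign $\sigma$. Set $p_a=p_0-\langle a,q\rangle$. Let $\omega$ be the following symmetric density on $\mathbb R$:

- for $j=t$, the uniform density on $[-\gamma^2,\gamma^2]$;
- for $j=t+1$, $\omega(h)=\gamma/(2|h|)$ on $\{\gamma^2e^{-1/\gamma}\le|h|\le\gamma^2\}$.

Given $(a,\sigma)$, generate a labelled point as follows. Draw $u$ uniformly in $U$ and $h$ from $\omega$. Take the position $x=\Gamma(u,v)$ such that $p_a(x)=h$, and the label $\sigma\operatorname{sign}(h)$. Since $\partial_vp_a=1+O(\gamma)$, the solution $v$ exists, is unique, and is $O(\gamma)$.

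The label is uniform. We let $g_1,g_2$ be the conditional densities of $x$ given the label. They are separated by the shape $\{p_a>0\}$, and have the stated bound for $j=t$.

In the coordinates $(u,v)$, the joint density of $(\sigma,a,x_1,\dots,x_j)$ is
$$f(\sigma,a,x)=\frac{\mathbf 1\{a\in[-\gamma,\gamma]^t\}}{2(2\gamma)^t}\prod_{i=1}^j\omega(p_a(x_i))\,\partial_vp_a(x_i).$$

**Reduction to a change of variables.** We construct a set $\mathcal G$ of probability at least $1-C\gamma^c$, and an injective map $\tau$ on $\mathcal G$, such that:

- $\tau$ preserves the reference measure;
- $\tau$ keeps all positions and changes only the first label;
- $f\circ\tau\ge(1-C\sqrt\gamma)f$.

Let $P_j'$ be the law $P_j$ with the first label reversed. Changing variables by $\tau$ gives, for every event $E$,
$$P_j(E)\ge(1-C\sqrt\gamma)\big(P_j'(E)-C\gamma^c\big).$$
Hence $\mathrm{TV}(P_j,P_j')\le C\gamma^c$. By exchangeability and the triangle inequality, the same holds for the reversal of any subset of labels. Averaging over the subsets gives $\mathrm{TV}(P_j,\bar P_j)\le C\gamma^c$.

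In both cases, $\mathcal G$ requires that $a$ be at distance at least $\gamma^{5/4}$ from the boundary of its cube, and that $|\Delta|\ge\sqrt\gamma$ at every $t$ of the $u_i$. By (8), this fails with probability at most $C\gamma^c$. Since $v_i=O(\gamma)$, the matrix formed by any $t$ of the vectors $q(x_i)$ then has an inverse of norm at most $C\gamma^{-1/2}$. Write $h_i=p_a(x_i)$.

**The case $j=t$.** Keep $\sigma$, and define $a'$ by $p_{a'}(x_1)=-h_1$ and $p_{a'}(x_i)=h_i$ for $i\ge2$. For fixed positions, $a\mapsto a'$ is an affine involution, so it preserves Lebesgue measure. Moreover $|a'-a|\le C\gamma^{3/2}$, so $a'$ stays in the cube. The factors $\omega$ are unchanged, and the remaining factors are $1+O(\gamma)$. This defines $\tau$.

**The case $j=t+1$.** Let $I$ be the index of the largest $|h_i|$. Add to $\mathcal G$ the conditions
$$|h_I|\le\gamma^2/2,\qquad|h_i|\le\gamma|h_I|\quad(i\ne I).$$
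The variables $\ln|h_i|$ are independent and uniform on an interval of length $1/\gamma$. These conditions thus fail with probability at most $C\gamma\ln(1/\gamma)$.

Define $a'$ by prescribing $p_{a'}$ at the $t$ points $x_i$, $i\ne I$:

- if $I\ne1$, reverse $h_1$, keep the other prescribed values, and keep $\sigma$;
- if $I=1$, reverse all $h_i$ with $i\neq1$, and reverse $\sigma$.

In either case,
$$|a'-a|\le C\gamma^{-1/2}\max_{i\ne I}|h_i|\le C\sqrt\gamma\,|h_I|.$$
So $a'$ stays in the cube and $p_{a'}(x_I)=h_I(1+O(\sqrt\gamma))$. This value has the sign of $h_I$, lies in the support of $\omega$, and is still the largest in absolute value. Therefore only the first label changes, and $f\circ\tau\ge(1-C\sqrt\g## amma)f$.

For fixed positions and fixed $I$, the map $a\mapsto a'$ is the restriction of an affine involution. Since $\tau$ also preserves $I$, it is injective and measure preserving on $\mathcal G$. ∎

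### C.2. From hidden labels to a sample size

We use the $k+1$ cubes of Section 4.4.

**Lemma 12** *For each $r\ge1$ there are $c_0,c_1>0$ with the following property. Let $k^{-1/(2r)}\le\rho\le1/16$, and suppose that a random pair with values in $\mathcal H$ hides $r-1$ labels up to $c_0/k$. If $n\le c_1\Psi_r(k,\rho)$, no level $\alpha$ test has second kind error at most $\beta$ throughout $\mathcal H(k,2\rho)$. If the pair is bounded by $L_0$, this remains true under the restriction $\|s_1+s_2\|_\infty\le CkL_0$.*

*Proof.* Put $\zeta=1-\alpha-\beta$. Let $N=c_2\Psi_r(k,\rho)\le k$, with $c_2\le1$ to be chosen, and $\pi=\zeta N/(16k)$.

We define two random intensities $f_1,f_2$. On the last cube, both are uniform with mass one. On each other cube, independently, draw a rescaled copy $(g_1,g_2)$ of the pair, and put $\bar g=(g_1+g_2)/2$.

- With probability $\pi$, the cube is *heavy*, and $f_1=f_2=\bar g/(2N)$.
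- Otherwise it is *light*. Then $f_l=(16\rho/k)g_l$ under the alternative prior, and $f_l=(16\rho/k)\bar g$ under the null prior.

Both intensities vanish outside the cubes. Observe Poisson processes with intensities $Nf_1$ and $Nf_2$. The pooled count has mean $1$ in a heavy cube, and mean $\lambda=32N\rho/k\le2$ in a light one.

Let $H^2=\int(\sqrt{p}-\sqrt{p'})^2$, where $p$ and $p'$ are the densities of the data in one cube under the alternative and null mixtures. For counts $j<r$, bound the integrand by $|p-p'|$, which contributes at most $2c_0/k$. For $j\ge r$, bound it by $(p-p')^2/p'$, keeping only the heavy component in the denominator. Since $P_j\le2^j\bar P_j$,
$$H^2\le\frac{2c_0}k+\sum_{j\ge r}\frac{(\lambda^j/j!)^2\,2^j}{\pi e^{-1}/j!}\le\frac{2c_0}k+C\frac{\lambda^{2r}}\pi.$$
The cubes are independent. The squared total variation distance between the two full mixtures is therefore at most
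$$kH^2\le2c_0+C\frac{N^{2r-1}\rho^{2r}}{k^{2r-2}}=2c_0+Cc_2^{2r-1}.$$
Choose $c_0,c_2$ so that this distance is at most $\zeta/2$.

The two intensities have a common total mass $W\ge1$. Put $s_l=f_l/W$. These densities satisfy the stated sup-norm bound, and are equal under the null prior. With probability at least $1-\zeta/8$, there are at most $N/2$ heavy cubes. In that case $W\le3$, and the light cubes have $M$-mass at least $8\rho/3$. Under the alternative prior, we then have $(s_1,s_2)\in\mathcal H(k,2\rho)$.

If $1\le n\le c_1\Psi_r(k,\rho)$ with $c_1$ small, both processes have at least $n$ points with probability at least $1-\zeta/8$. Suppose that a test with errors $\alpha,\beta$ existed. Apply it to $n$ randomly chosen points from each process, and accept if there are too few. It would reject with probability at most $\alpha$ under the null mixture, and at least $1-\beta-\zeta/4$ under the alternative mixture. The difference $3\zeta/4$ exceeds $\zeta/2$, a contradiction. ∎

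**Proof of Theorem 5 and of the lower bound in Theorem 8.** Use the pairs of Lemma 11, with $\gamma$ a small constant times a negative power of $k$, so that $C\gamma^c\le c_0/k$. In each cube $Q$ carrying such a pair, there is a shape $S\subset Q$ with $|\mu(S)|=M(Q)/2$. Thus $d_k\ge\rho$ on $\mathcal H(k,2\rho)$.

With $j=t+1$, Lemma 12 gives $n_2(k,\rho,\infty)\ge c\Psi_{t+2}(k,\rho)$. Theorem 4 and Lemma 1 give the matching upper bound.

With $j=t$, the densities satisfy $\|s_1+s_2\|_\infty\le Ck\gamma^{-2}\le k^A$ for some constant $A$. Lemma 12 gives $n_2(k,\rho,k^A)\ge c\Psi_{t+1}(k,\rho)$. ∎

## Appendix D. Proofs of Proposition 6 and Theorem 7

**Proof of Proposition 6.** We use two facts about polynomials, valid for every integer $D\ge1$.

- For any absolutely continuous probability measure, there is a nonzero polynomial $F$ of degree at most $D$ such that each connected component of $\{F\ne0\}$ has mass at most $CD^{-d}$ (Guth, 2016, Theorem 1.4).
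- There are at most $CD^d$ such components, and the zero set of a nonzero $p\in V$ meets at most $CD^{d-1}$ of them (Solymosi and Tao, 2012, Theorem A.2).

Given a known density $\nu$, divide $\mathcal Z$ into $k$ blocks of $\nu$-mass $1/k$. Apply the first fact to each $\nu(\cdot\mid G)$, and intersect the components with $G$. This gives at most $CkD^d$ cells, covering $\mathcal Z$ up to a null set. Put
$$\delta=\sum_{\text{cells }A}|\mu(A)|.$$

Take at most $k$ disjoint shapes with $\sum_i|\mu(S_i)|\ge\rho/2$. Let $E$ be the union of the cells that meet both some $S_i$ and its complement. There are at most $Ck$ pieces by Lemma 10, so
$$\nu(E)\le Ck\cdot D^{d-1}\cdot\frac1{kD^d}=\frac CD.$$
Moreover, $\rho/2\le\delta+M(E)$.

If $s_1$ is known, take $\nu=s_1$. Since $M=s_1-\mu$, we have $M(E)\le C/D+\delta$. Thus $\delta\ge\rho/8$ for $D=\lceil C/\rho\rceil$. Testing a known distribution on $R$ symbols against $\ell^1$ distance $c\rho$ needs at most $C\sqrt R/\rho^2$ observations (Valiant and Valiant, 2017). This gives the bound on $n_1$.

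If $\|s_1+s_2\|_\infty\le L$, take $\nu=1$. Then $M(E)\le CL/D$, so $\delta\ge\rho/4$ for $D=\lceil CL/\rho\rceil$. Let $\Pi$ be the orthogonal projection on functions constant on the cells. Then $\|\Pi(s_1-s_2)\|_2\ge2\delta$. By Theorem 4 of Fromont et al. (2012), the projection kernel test has the required power once
$$\|\Pi(s_1-s_2)\|_2^2\ge CL\sqrt{kD^d}/n.$$
This gives the bound on $n_2$.

For both lower bounds, use densities that are constant on each of $k$ disjoint congruent shapes of volume at least $c/k$, and zero elsewhere. Testing uniformity on $k$ symbols needs $c\sqrt k/\rho^2$ observations, even when all probabilities are at most $2/k$ (Paninski, 2008). ∎

**Proof of Theorem 7.** Let $\psi+\alpha$ be the test in the definition of $r=r(\mathcal H)$. Then $|\psi|\le1$. Its mean is zero when the two densities agree, and at least $\delta$ on $\mathcal H$.

Use the test points, with pooled intensity $nM$. Let $N_i$ be their number in cube $i$, and $\lambda_i=\mathbb EN_i$. Form $\lfloor N_i/r\rfloor$ disjoint random $r$-tuples in this cube, and let $T$ be the sum of $\psi$ over all tuples in the first $k$ cubes.

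Given the counts, the terms are independent. The function $\lfloor\cdot/r\rfloor$ is $1$-Lipschitz on the integers, so $\operatorname{Var}\lfloor N_i/r\rfloor\le\lambda_i$. Hence $\operatorname{Var}T\le2n$. Under $(H_0)$, $\mathbb ET=0$. On $\mathcal H(k,\rho)$, summing over the cubes that carry a member of $\mathcal H$ and using (6),
$$\mathbb ET\ge c\sum_i\min(\lambda_i,\lambda_i^r)\ge c\sum_i\frac{\lambda_i^r}{(1+\lambda_i)^{r-1}}\ge c\,\frac{(n\rho)^r}{(k+n)^{r-1}}.$$
For $n=X\Psi_r(k,\rho)$ with $X\ge1$, this is at least $c\sqrt{Xn}$. By Chebyshev's inequality, rejecting when $T>\sqrt{2n/\alpha}$ gives the required errors for $X$ large.

For the lower bound, consider the signed densities $P_{r-1}-\bar P_{r-1}$ of the individual members of $\mathcal H$. Suppose that zero is outside the $\mathbb L^1$-closure of their convex hull. The Hahn–Banach theorem then gives a bounded function whose integral against each of them is at least some $\delta'>0$. Subtract its average over the labels, rescale it, and add $\alpha$. The result is a test on $r-1$ points that contradicts the minimality of $r$.

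Some finite mixture of members of $\mathcal H$ therefore hides $r-1$ labels up to $c_0/k$; for $r=1$ this is trivial. Lemma 12 applies, and $\mathcal H(k,2\rho)\subset\mathcal H(k,\rho)$. ∎

## Appendix E. Proof of the upper bounds in Theorem 8

Condition (1) is sufficient by Theorem 4 at level $\alpha e^{-w_0}$. Now assume (2), and define the pieces and the $a_{i,G}$ as in Appendix B. With probability at least $1-\beta/2$, the cuts satisfy
$$\sum_{\text{pieces}}(1+\lambda_G)\le R:=C(k+n).$$
Fix such cuts. Call a piece *significant* if $a_{i,G}\ge n\rho/(4R)$. The sum of the $a_{i,G}$ over significant pieces is at least $n\rho/4$.

**Choice of the finest level.** Let $m$ be the largest degree in $V$. Every $q\in V$ with $\|q\|_{\mathbb L^2(\mathcal Z)}=1$ satisfies
$$\mathrm{Leb}\{x\in\mathcal Z:|q(x)|\le y\}\le Cy^{1/m}$$
(Carbery and Wright, 2001). If $\vartheta(x)$ lies in an arc of level $J$ with midpoint $\varphi$, then $|e_2(x)\cos\varphi-e_1(x)\sin\varphi|\le C2^{-J}$. The set of such $x$ thus has $M$-mass at most $CL2^{-J/m}$.

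We can therefore fix an integer $1\le J\le C\ln(L(k+n)/\rho)$ for which this mass is at most $\rho/(24R)$, for every $z$ and every arc of level $J$. Condition (2), with a large enough constant, ensures $J\le n$.

**Contribution of one piece.** Consider a significant piece, and write $a=a_{i,G}$. Apply Lemma 9 with $j=t-1$ and $\eta=a/(9J\lambda_G)$. For $q\in V_z\setminus\{0\}$, the set $\{q>0\}$ is, up to a null set, the preimage of a half-circle under $\vartheta$. By (6), with probability at least
$$c\left(\frac a{J(1+\lambda_G)}\right)^{t-1},$$
there is a half-circle $H$ such that
$$nM\big(G\cap(\{\vartheta\in H\}\triangle S_i)\big)\le\frac a{9J}.$$

The half-circle is a disjoint union of at most $2J$ dyadic arcs of levels $1,\dots,J$, and of a remainder contained in two arcs of level $J$. The remainder has $nM$-mass at most $a/3$. The dyadic arcs therefore carry together, within $G$, an $n\mu$-mass of absolute value at least $a-a/9-a/3\ge a/2$.

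One of them defines a set $A$ of one of the kernels $K_1,\dots,K_J$ with
$$n|\mu(A)|\ge\frac a{4J},\qquad nM(A\setminus S_i)\le\frac a{9J}.$$
More than half of the $M$-mass of $A$ lies in $S_i$. The same set $A$ thus cannot be obtained from two different pieces.

**Conclusion.** Summing over significant pieces and using (6),
$$\sum_{j=1}^J\bar\Theta_{K_j}\ge\frac c{J^{t+1}}\sum\frac{a_{i,G}^{t+1}}{(1+\lambda_G)^t}\ge\frac{c\,(n\rho)^{t+1}}{J^{t+1}R^t}.$$
Let $\hat\jmath\in\{1,\dots,J\}$ maximize $\bar\Theta_{K_j}$. It is a function of the cuts, so $K_{\hat\jmath}$ is a block kernel. Since $w_J\le CJ$, condition (2) gives
$$\bar\Theta_{K_{\hat\jmath}}\ge\frac{c\,(n\rho)^{t+1}}{J^{t+2}R^t}\ge C_\beta\big(\ln(2/\alpha)+w_J\big)\sqrt n.$$
By Proposition 3, the test based on $K_{\hat\jmath}$ at level $\alpha e^{-w_J}$ rejects with probability at least $1-\beta$. When it does, so does $\Phi_\alpha$, because $w_{\hat\jmath}\le w_J$.

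For the last assertion, take $n=X\Psi_{t+1}(k,\rho)\le Xk$ with $X\ge1$. Since $1/\rho\le k\le L$, condition (2) holds if $\sqrt X\ge C(\ln L+\ln X)^{t+3}$. This is the case for $X=C'(\ln L)^{2t+6}$ with $C'$ large enough. ∎
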